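# Lower bounds for stabilized corrections of perturbed diagonally implicit Runge–Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed accuracy diagonally implicit Runge–Kutta methods solve each implicit stage cheaply and then correct it. Driscoll et al. stabilize the corrections with a matrix $\Phi$ that is preferably computed only once. We determine the best that any such matrices can do on two linear contractive problems: Fourier discretizations of advection and of diffusion, each with a coefficient whose zeros move. Our results concern the worst-case stage error as the grid is refined with the stiffness $\kappa=\alpha\Delta tL$ fixed.

If the matrices are kept for the whole run, multiples of the identity are optimal, even among dense matrices designed with full knowledge of the problem. If $m$ sets of matrices are available, one set being used per stage, then reducing the error by a factor $\theta\le1/\kappa\le1/2$ takes $\Theta((\kappa/m)\log(1/\theta))$ corrections for advection with $m\le\kappa$. For diffusion, $\sqrt\kappa$ replaces $\kappa$ in the count and in the range of $m$. For uniformly bounded matrices, the advection lower bound holds up to a logarithm along every analytic periodic solution of a one-dimensional hyperbolic system with a nondegenerate moving sonic point. Finally, with Krylov acceleration and $q$ rank-one updates per step, halving the error in $k$ corrections on the advection problem still requires $(m+q)k^2=\Omega(\kappa)$. We do not know whether the exponent of $k$ in this last bound is sharp.

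**Classification codes:** 65L04, 65M20, 65M70, 65F08.

## 1. Overview

Each stage of a diagonally implicit Runge–Kutta (DIRK) method for $y'=f(t,y)$ is an equation
$$y=y_{exp}+\alpha\Delta t\,f(t,y),\qquad \alpha>0. \tag{1.1}$$
In Grant's mixed accuracy framework [8], a cheap solver supplies an approximation $y_{[0]}$. It is then improved using accurate residuals $r_{[j]}=r(y_{[j]})$, where
$$r(v)=y_{exp}+\alpha\Delta t f(t,v)-v.$$
If $\|f'\|\le L$, the explicit correction $y_{[j+1]}=y_{[j]}+r_{[j]}$ may diverge once $\kappa=\alpha\Delta tL$ exceeds one [3]. Driscoll et al. [4] therefore use
$$y_{[j+1]}=y_{[j]}+\Phi r_{[j]},\qquad \Phi=(I-\mu\Delta tJ)^{-1}. \tag{1.2}$$
They take $J$ to be the initial Jacobian, or a constant-coefficient operator as in the explicit-implicit-null (EIN) method [5]. The matrix $\Phi$ is then either kept fixed or modified by Broyden updates. The fixed choices give substantial savings in the tests of [11]. The best choice of $J$ and $\mu$ is left open in [4].

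In this work we bound what every choice can achieve. The obstruction is a point where the wave speed or the diffusivity vanishes and which moves in time. On our advection problem, one set of matrices and $k$ corrections can reduce all stage errors by a factor $\theta$ on at most a fraction
$$\frac{k\,\operatorname{arsinh}(1/\kappa)}{\log(1/\theta)}$$
of the time steps, in the limit of fine grids. The constant is sharp, and the resulting trade-off between factorizations and corrections is attained up to a constant factor.

The earlier limitations known to us are of two kinds. Some concern a prescribed matrix, such as a multiple of a given operator in an implicit-explicit splitting [16], or the inverse of one Helmholtz matrix used to precondition another [7]. Others are oracle bounds [13], in which the hard operator is chosen after the algorithm. These say nothing about a matrix designed for a known problem. Here the problem is explicit and fixed first, and the matrices are arbitrary.

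The main step is to continue the corrections to complex time, where the stage equation becomes nearly singular. The use of subharmonicity is in the spirit of Herman's bound on Lyapunov exponents [10] and of Bode-type integrals in control theory [2]. The other tools are credited where they are used.

Section 2 defines the correction schemes and the model problems. Section 3 proves the lower bounds for static stabilization, first for the model problems and then for general hyperbolic systems. Section 4 constructs matrices that attain the model bounds. Section 5 treats Broyden updates and acceleration, and Section 6 summarizes the results and their limits.

## 2. Stabilized corrections on time-dependent problems

### 2.1. Static correction schemes

A *static scheme with $k$ corrections* is a recurrence
$$y_{[j+1]}=y_{[j]}+\sum_{i=0}^{j}\Phi_{ji}\,r_{[i]},\qquad j=0,\dots,k-1. \tag{2.1}$$
The real matrices $\Phi_{ji}$ may depend in any way on the problem, the grid and $\Delta t$, but they are the same at each stage where the scheme is used. This class includes (1.2), a different $J$ and $\mu$ in each correction, and preconditioned Chebyshev iteration.

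Let $f(t,y)=Q(t)y$ and $A(t)=I-\alpha\Delta tQ(t)$, and let $y$ solve (1.1). Then $r_{[j]}=A(t)(y-y_{[j]})$. By induction,
$$y_{[k]}=y_{[0]}+X(t)r_{[0]},\qquad y_{[k]}-y=E(t)(y_{[0]}-y),\qquad E=I-XA, \tag{2.2}$$
where $X(t)$ is a sum of products of constant matrices and at most $k-1$ factors $A(t)$.

For nonlinear $f$, take $Q$ to be the Jacobian at the exact stage value. Then $E$ is the derivative of the map $y_{[0]}\mapsto y_{[k]}$ at that value. In either case, reducing every sufficiently small stage error by a factor $\theta$ requires $\|E(t)\|\le\theta$. The worst case is the natural measure here, because the analysis in [4] assumes only that the solver's perturbation is bounded.

If $Q(t)$ is contractive, meaning $(v,Q(t)v)\le0$ for all $v$, then $\|A(t)^{-1}\|\le1$. Since $X=(I-E)A^{-1}$,
$$\|E(t)\|\le1\quad\Longrightarrow\quad\|X(t)\|\le2. \tag{2.3}$$

### 2.2. Two model problems

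Take $2N+1$ equally spaced points $x_j$ in $[0,2\pi)$, with the norm $\|v\|^2=(2N+1)^{-1}\sum_j|v_j|^2$. Let $D$ be the Fourier differentiation matrix. It is real and skew-symmetric, and $De^{i\omega x}=i\omega e^{i\omega x}$ for $|\omega|\le N$. With $S(t)=\operatorname{diag}(\sin(x_j-t))$, we consider
$$\text{(A)}\quad Q(t)=-\tfrac12\big(DS(t)+S(t)D\big),\qquad\qquad \text{(D)}\quad Q(t)=DS(t)^2D.$$
Both are contractive. Up to a constant factor, they have the principal parts of the Jacobians of Burgers' equation and of $u_t=(u^3)_{xx}$ at the travelling profile $u=\sin(x-t)$. We use the following notation.

| | (A) advection | (D) diffusion |
|---|---|---|
| bound $L$ on $\lVert Q\rVert$ | $N$ | $N^2$ |
| trigonometric degree $d$ of $A(t)$ | $1$ | $2$ |
| symbol $\lambda(x,\xi,t)$ of $A(t)$ | $1+i\kappa\xi\sin(x-t)$ | $1+\kappa\xi^2\sin^2(x-t)$ |
| segment $\Sigma$ | $1+i[-\kappa,\kappa]$ | $[1,1+\kappa]$ |
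| $\delta$ | $\operatorname{arsinh}(1/\kappa)$ | $\operatorname{arsinh}(1/\sqrt\kappa)$ |

We put $\gamma=d\delta$. For real $t$, the matrix $A(t)$ is normal with spectrum in $\Sigma$. By (2.2), $X$ and $E$ are trigonometric polynomials in $t$ of degrees at most $d(k-1)$ and $dk$.

Throughout, $\alpha$, $\kappa>0$ and $k$ are fixed while $N\to\infty$, with $\Delta t=\kappa/(\alpha L)$. We follow one stage of the DIRK method over one period. Its times in $[0,2\pi)$ are $t_l=t_0+l\Delta t$ for $0\le l<n$, where $n\Delta t\to2\pi$.

The following is a standard wave packet argument; compare [18].

**Lemma 1.**

(a) *Let $|\xi|\le1$, and choose integers $\omega=\omega_N$ with $\omega/N\to\xi$ and $N-|\omega|\to\infty$. For every continuous periodic $\chi$,*
$$\big\|\big(A(t)-\lambda(\cdot,\xi,t)\big)\chi e^{i\omega x}\big\|\to0,$$
*locally uniformly in $t\in\mathbb C$.*

(b) *Let $\mathcal K\subset\mathbb C$ be compact. Suppose that for each $t\in\mathcal K$ the symbol is singular at some real $x$ and some $\xi\in[-1,1]$. Then the smallest singular value of $A(t)$ tends to zero uniformly on $\mathcal K$.*

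*Proof.* If $\chi$ is a trigonometric polynomial, all frequencies of $\chi e^{i\omega x}$ are $\omega+O(1)$ and eventually lie in $[-N,N]$. Hence
$$\|(D/N-i\xi)\chi e^{i\omega x}\|\to0.$$
This extends to continuous $\chi$ by uniform approximation, since $\|D/N\|\le1$. Applying it to each factor $D/N$ in $A(t)$ gives (a) for fixed $t$.

For (b) at fixed $t$, take $\chi$ supported in an arbitrarily small neighbourhood of the singular point. Both limits are locally uniform in $t$, because $A(t)$ is locally Lipschitz with a constant independent of $N$. ∎

**Remark 1.** Some degeneracy is needed for a lower bound. Suppose $Q(t)=JW(t)$, where $J$ is contractive and $W(t)$ is diagonal with entries in $[w_-,w_+]\subset(0,\infty)$. For the matrix in (1.2),
$$I-\Phi A=(I-\Phi)\Big(I-\frac\alpha\mu W\Big),\qquad \|I-\Phi\|\le1.$$
The choice $\mu=\alpha w_+$ gives the factor $1-w_-/w_+$ at every stiffness. This is the usual EIN mechanism, and it covers Burgers' equation with positive data.

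## 3. Lower bounds for static stabilization

### 3.1. One scheme for the whole simulation

Define
$$\theta_k=\min\Big\{\max_{z\in\Sigma}|p(z)|:\ \deg p\le k,\ p(0)=1\Big\}.$$

**Theorem 1.** *For (A) and (D),*
$$\lim_{N\to\infty}\ \inf\ \max_l\|E(t_l)\|=\theta_k,$$
*where the infimum is over all static schemes with $k$ corrections. There is a scheme in which every $\Phi_{ji}$ is a multiple of $I$ and $\|E(t)\|\le\theta_k$ for all $N$ and all real $t$.*

*Proof.* Since $\Sigma$ is symmetric under conjugation, there is a minimizer $p$ with real coefficients. Perform $k-1$ explicit corrections, so that $r_{[i]}=(I-A)^ir_{[0]}$ for $i<k$. Scalar coefficients in the last correction can then make $X$ any real polynomial in $A$ of degree less than $k$. In particular we can obtain $E=p(A)$, whose norm is at most $\theta_k$ by normality.

Conversely, suppose $\max_l\|E(t_l)\|=\theta\le1$, and fix $\epsilon>0$. Apply Lemma 1(a) with $\xi=1$ and $\chi$ supported near $\pi/2$. For large $N$ this gives a unit vector $v$, independent of the scheme, such that
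$$\|(A(t)-\lambda(t))v\|\le\epsilon\quad\text{for all real }t.$$
Here $\lambda(t)=1+i\kappa\cos t$ for (A) and $\lambda(t)=1+\kappa\cos^2t$ for (D).

Put $g(t)=v^*X(t)v$ and $\psi=1-\lambda g$. By (2.3), $|\psi(t_l)|\le\theta+2\epsilon$. Bernstein's inequality $\max|\psi'|\le dk\max|\psi|$ gives
$$\max_{\mathbb R}|\psi|\le\frac{\theta+2\epsilon}{1-dk\Delta t}.$$

Now average $\psi$ under $t\mapsto-t$, and for (D) also under $t\mapsto t+\pi$. These maps fix $\lambda$. The averaged $g$ is a polynomial of degree less than $k$ in $\cos t$ for (A), and in $\cos^2t$ for (D). Hence the averaged $\psi$ equals $p(\lambda(t))$ for some $p$ with $\deg p\le k$ and $p(0)=1$. As $\lambda(t)$ ranges over all of $\Sigma$, we get $\max|\psi|\ge\theta_k$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

For a single correction, $\theta_1=\kappa/\sqrt{1+\kappa^2}$ for (A) and $\theta_1=\kappa/(2+\kappa)$ for (D). No choice of $J$ or $\mu$ gives a better factor over the whole run on fine grids.

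For general $k$, the Chebyshev polynomials satisfy $|T_k(i/\kappa)|\ge\sinh k\gamma$ in case (A) and $T_k(1+2/\kappa)=\cosh k\gamma$ in case (D). Scaling them to $\Sigma$ gives
$$\theta_k\le1/\sinh k\gamma. \tag{3.1}$$

### 3.2. Bounding the number of steps that one scheme can serve

A frozen Jacobian is exact at the time it is computed, so one may hope to do much better by rebuilding it a few times. We therefore need to bound what a scheme can gain on part of the run, with no assumption about its behaviour elsewhere.

We use three classical facts from potential theory [9, 15].

* If $Y$ is holomorphic with values in a finite-dimensional complex normed space, then $\log\|Y\|$ is subharmonic.
* If $U\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $U(z)\le M\log^+|z|+O(1)$, then
$$U(z)=c+\int\log\frac{|z-\zeta|}{1+|\zeta|}\,d\nu(\zeta)$$
for a constant $c$ and a positive measure $\nu$ of mass at most $M$.
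* A nonnegative superharmonic function on a disk, not identically $+\infty$, is the sum of a nonnegative harmonic function and the Green potential of a positive measure.

**Lemma 2.** *Let $Y$ be a trigonometric polynomial of degree at most $M$ with values in a finite-dimensional complex normed space, and let $\delta>0$. If $\|Y(s\pm i\delta)\|\ge1$ for all real $s$, then*
$$\frac1{2\pi}\int_0^{2\pi}\log^+\frac1{\|Y(s)\|}\,ds\le M\delta.$$

*Proof.* Write $Y(t)=z^{-M}Z(z)$ with $z=e^{it}$ and $\deg Z\le2M$. Let $\nu$ be the measure representing $\log\|Z\|$, which has mass at most $2M$. Put $u=\log\|Y\|$. For real $s$ and $z=e^{is}$, the hypothesis gives
$$-u(s)\le\tfrac12u(s+i\delta)+\tfrac12u(s-i\delta)-u(s)=\int h(s,\zeta)\,d\nu(\zeta), \tag{3.2}$$
where
$$h(s,\zeta)=\frac12\log\frac{|ze^{-\delta}-\zeta|\,|ze^{\delta}-\zeta|}{|z-\zeta|^2}
=\frac12\log\Big|1-\frac{4\sinh^2(\delta/2)\,z\zeta}{(z-\zeta)^2}\Big|.$$
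We have $h(s,0)=0$. For $\zeta\ne0$ let $\hat\zeta=\zeta/|\zeta|$. Since $|z-\zeta|^2\ge|\zeta|\,|z-\hat\zeta|^2$,
$$h(s,\zeta)\le\frac12\log\Big(1+\frac{4\sinh^2(\delta/2)}{|z-\hat\zeta|^2}\Big)
=\log\frac{|e^\delta z-\hat\zeta|}{|z-\hat\zeta|}-\frac\delta2 .$$
This majorant is nonnegative, so its $\nu$-integral also bounds the positive part of $-u(s)$. By Jensen's formula its mean over $s$ is $\delta/2$. Integration against $\nu$ proves the lemma. ∎

We can now state the main lower bound.

**Theorem 2.** *Consider (A) or (D), and let $0<\theta<1$. For each $N$ choose any static scheme with $k$ corrections. Let $\sigma_N$ be the fraction of the times $t_l$ at which $\|E(t_l)\|\le\theta$. Then*
$$\limsup_{N\to\infty}\sigma_N\le\frac{k\gamma}{\log(1/\theta)}. \tag{3.3}$$
*The constant $\gamma$ cannot be replaced by a smaller one valid for all $k$ and $\theta$.*

*Proof.* At $t=s\pm i\delta$ the symbol vanishes for $x=s$ and a suitable $\xi=\pm1$. By Lemma 1(b) and periodicity, there are positive numbers $\epsilon_N\to0$ with the following property: at each such $t$, some unit vector $v$ satisfies $\|A(t)v\|\le\epsilon_N$.

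The scheme's matrices may be arbitrarily large, so we keep track of $X$ as well as $E$. Define
$$Y(t)=(E(t),X(t)),\qquad\|Y\|=\|E\|+\epsilon_N\|X\|.$$
This is a trigonometric polynomial of degree at most $M=dk$. The identity $v=Ev+XAv$ shows that $\|Y(s\pm i\delta)\|\ge1$. At each time counted by $\sigma_N$, (2.3) gives $\|Y(t_l)\|\le\theta+2\epsilon_N$.

Suppose $\sigma_N\ge\sigma>0$ along a subsequence. Among the counted times we can select $2M+1$ whose mutual distances modulo $2\pi$ are bounded below in terms of $\sigma$ and $M$. Trigonometric interpolation at these points bounds $\|Y'\|$ on the real line independently of $N$.

Thus $\|Y\|\le\theta+o(1)$ on $[t_l,t_l+\Delta t]$ for each counted time. These intervals cover a set of measure at least $2\pi\sigma-o(1)$ in one period. Lemma 2 gives $\sigma\log(1/\theta)\le dk\delta$, which is (3.3).

For sharpness, the scalar scheme of Theorem 1 has $\sigma_N=1$ for $\theta=1/\sinh k\gamma$, by (3.1). With this $\theta$, the right side of (3.3) tends to one as $k\to\infty$. ∎

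**Remark 2.** The order analysis in [4] assumes that each correction gains a factor $\alpha\Delta t$. On these problems, at fixed $\kappa$, a static matrix can do so for all stage errors only on a vanishing fraction of the steps. This does not conflict with that analysis on a fixed grid, where $\kappa\to0$.

**Remark 3.** Theorem 2 also holds for the residual propagator $I-AX$ in place of $E$. In the proof, use a left singular vector of $A(t)$. The final residual is the perturbation that enters the error bound of [4].

### 3.3. General hyperbolic systems

The obstruction does not depend on the sine profile. Let $u(x,t)$ be a periodic solution of a system $u_t+\mathcal F(u)_x=0$, and put $a(x,t)=\mathcal F'(u(x,t))$. Along $u$, the Fourier discretization has the Jacobian
$$Q(t)=-(D\otimes I)\operatorname{diag}(a(x_j,t)). \tag{3.4}$$
With $\kappa=\alpha\Delta tN$, the symbol of $A(t)$ is $I+i\kappa\xi a(x,t)$. Lemma 1 holds with the same proof wherever $a$ extends holomorphically in $t$. In part (b), take $\chi$ to be a bump function times a null vector of the symbol.

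We call $(x_*,t_*)$ a *nondegenerate moving sonic point* if $a$ has a simple eigenvalue $\ell(x,t)$ near this point such that
$$\ell=0,\qquad \ell_x\ne0,\qquad \ell_t\ne0\qquad\text{at }(x_*,t_*).$$
We first need a local form of Lemma 2.

**Lemma 3.** *Let $U$ be subharmonic on $|t|<R$, with $U\le B$. Let $0<\delta,\tau\le R/8$, and suppose $U(s\pm i\delta)\ge0$ for $-\tau\le s\le\tau$. Then, with an absolute constant $C$,*
$$\int_{-\tau}^{\tau}\max(-U(s),0)\,ds\le CB\delta.$$

*Proof.* Write
$$B-U(t)=H(t)+\int\log\frac{|R^2-\bar\zeta t|}{R|t-\zeta|}\,d\nu(\zeta),$$
with $H\ge0$ harmonic. At $t=i\delta$ the left side is at most $B$, and the kernel is at least $\log(3/2)$ for $|\zeta|<R/2$. Hence the restriction $\nu_1$ of $\nu$ to that disk has mass at most $3B$.

The sum of $H$ and the Green potential of $\nu-\nu_1$ is nonnegative and harmonic on $|t|<R/2$, and is at most $B$ at $i\delta$. By Harnack's inequality and interior estimates, its second derivatives are $O(B/R^2)$ on $|t|\le R/4$. The same bound holds for $\int\log|R^2-\bar\zeta t|\,d\nu_1$.

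Taking the symmetric difference as in (3.2), we obtain
$$-U(s)\le\frac{CB\delta^2}{R^2}+\int\frac12\log\Big(1+\frac{\delta^2}{(s-\operatorname{Re}\zeta)^2}\Big)d\nu_1(\zeta).$$
The right side is nonnegative. Integrate it over $[-\tau,\tau]$ and use $\int_{\mathbb R}\frac12\log(1+\delta^2/s^2)\,ds=\pi\delta$. ∎

**Theorem 3.** *Suppose $a(x,t)$ is periodic in $x$, is real analytic for all $x$ and for $t$ near $t_*$, and has a nondegenerate moving sonic point $(x_*,t_*)$. There are constants $\tau,C,\kappa_0>0$, depending only on $a$, with the following property.*

*Fix $\kappa\ge\kappa_0$, $\Lambda\ge1$ and $0<\theta<1$. For each $N$ choose a static scheme for (3.4) with $k$ corrections and $\|\Phi_{ji}\|\le\Lambda$. The fraction $\sigma_N$ of stage times in $[t_*-\tau,t_*+\tau]$ at which $\|E\|\le\theta$ satisfies*
$$\limsup_{N\to\infty}\sigma_N\le\frac{Ck\log(\kappa\Lambda)}{\kappa\log(1/\theta)}.$$

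*Proof.* Shift time so that $t_*=0$. By compactness, $a$ extends holomorphically in $t$ to a neighbourhood of a disk $|t|\le R$, with a bound uniform in $x$. The simple eigenvalue $\ell$ extends analytically near $(x_*,0)$ and is real for real arguments.

Since $\ell_x\ne0$, the implicit function theorem gives, for each small complex $t$, a real $x(t)$ near $x_*$ with $\operatorname{Re}\ell(x(t),t)=0$. Since $\ell_t\ne0$, there is $c>0$ such that
$$|\operatorname{Im}\ell(x(t),t)|\ge c|\operatorname{Im}t|$$
for small $t$. Put $\delta=1/(c\kappa)$. Choose $\tau\le R/8$ small, and $\kappa_0\ge2$ large enough that $\delta\le\tau$.

For $t=s\pm i\delta$ with $|s|\le\tau$, the number $\xi=1/(\kappa\operatorname{Im}\ell(x(t),t))$ lies in $[-1,1]$ and satisfies $1+i\kappa\xi\ell=0$. By Lemma 1(b), the smallest singular value of $A(t)$ tends to zero uniformly on these two segments.

On the disk we have $\|A(t)\|\le C\kappa$. If $E_j$ denotes the error propagator after $j$ corrections, (2.1) gives
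$$\sum_{i\le j+1}\|E_i\|\le(2+C\kappa\Lambda)\sum_{i\le j}\|E_i\|.$$
So $\|E\|\le(2+C\kappa\Lambda)^k$. The matrix $X$ is also bounded independently of $N$. The identity $v=Ev+XAv$ therefore gives $\|E\|\ge1-\epsilon_N$ on the two segments, with $\epsilon_N\to0$.

Apply Lemma 3 to $U=\log(\|E\|/(1-\epsilon_N))$, with $B=Ck\log(\kappa\Lambda)$. By Cauchy's estimate, $E$ is Lipschitz on $[-\tau,\tau]$ uniformly in $N$. Hence $\|E\|\le\theta+o(1)$ on a subset of measure at least $2\tau\sigma_N-o(1)$. It follows that
$$2\tau\sigma_N\log(1/\theta)\le CB\delta+o(1),$$
which proves the theorem. ∎

One may take $\Lambda=1$ in (1.2) whenever $J$ is contractive and $\mu\ge0$, as for the EIN matrices. The theorem is unchanged if the Jacobians are evaluated at numerical stage values that converge uniformly to $u$, since this changes $E$ by $o(1)$.

**Example: the shallow water equations.** Take the test of [4], with height $\eta(x,0)=1+0.1\sin x$, but start with velocity $1$ instead of $0$. The solution is analytic for small times by the Cauchy–Kovalevskaya theorem. Writing $u$ for the velocity, the eigenvalue $\ell=u-\sqrt\eta$ satisfies
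$$\ell=0,\qquad \ell_x=\ell_t=-0.05\qquad\text{at }(0,0).$$
Thus nondegenerate moving sonic points exist for all small $t_*$. A single uniformly bounded static scheme needs $\Omega(\kappa/\log\kappa)$ corrections to halve every small stage error on fine grids.

## 4. Stabilization matrices that attain the bound

The matching corrections for (A) use one frozen Jacobian, with a value of $\mu$ *smaller* than $\alpha$. They have the form of Tseng's forward-backward-forward step [19], and the proof follows the extragradient analysis of Solodov and Svaiter [17].

**Proposition 1.** *Let $f$ satisfy $(v-w,f(v)-f(w))\le0$, and let $J$ be contractive. Suppose $v\mapsto\alpha\Delta t(f(v)-Jv)$ has Lipschitz constant at most $\beta>0$. Define*
$$\Phi=\frac1{1+2\beta}\Big(I-\frac{\alpha\Delta t}{1+2\beta}J\Big)^{-1},\qquad
\tilde v=v+\Phi r(v),\qquad v^+=v+\frac{r(\tilde v)}{2\beta}. \tag{4.1}$$
*This is a static scheme with two corrections. If $y$ solves (1.1), then*
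$$\|v^+-y\|\le e^{-1/(2\beta+3)}\|v-y\|.$$

*Proof.* The form (2.1) follows from $v^+=\tilde v-\Phi r(v)+r(\tilde v)/(2\beta)$.

By the definition of $\Phi$, we have $r(\tilde v)=2\beta(\tilde v-v)+w$ with $\|w\|\le\beta\|\tilde v-v\|$. Thus $\|v^+-\tilde v\|\le\frac12\|v-\tilde v\|$. Contractivity gives $-(r(\tilde v),\tilde v-y)\ge\|\tilde v-y\|^2$. Therefore
$$\begin{aligned}
\|v-y\|^2-\|v^+-y\|^2
&=\|v-\tilde v\|^2-\|v^+-\tilde v\|^2+2(v-v^+,\tilde v-y)\\
&\ge3\|v^+-\tilde v\|^2+\beta^{-1}\|\tilde v-y\|^2\\
&\ge(\beta+\tfrac13)^{-1}\|v^+-y\|^2,
\end{aligned}$$
where the last step is the Cauchy–Schwarz inequality. The squared error is multiplied by at most $1-(\beta+\frac43)^{-1}\le e^{-2/(2\beta+3)}$. ∎

Let $k^*(m,\theta)$ be the least $k$ with the following property: for all large $N$ there are $m$ static schemes with $k$ corrections such that, at every $t_l$, at least one of them has $\|E(t_l)\|\le\theta$. The schemes may be assigned to the time steps in any order.

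**Theorem 4.** *Let $\kappa\ge2$. With absolute implied constants,*
$$\begin{aligned}
\text{(A)}\qquad k^*(m,\theta)&\asymp\frac\kappa m\log\frac1\theta
&&\text{for }1\le m\le\kappa,\quad 0<\theta\le\tfrac12,\\
\text{(D)}\qquad k^*(m,\theta)&\asymp\frac{\sqrt\kappa}m\log\frac1\theta
&&\text{for }1\le m\le\sqrt\kappa,\quad 0<\theta\le\tfrac1\kappa .
\end{aligned}$$
*The upper bounds hold for every $N$ and use one matrix factorization per scheme.*

*Proof.* One of the schemes serves at least a fraction $1/m$ of the steps. Theorem 2 therefore gives
$$k^*\ge\frac{\log(1/\theta)}{m\gamma}.$$
The lower bounds follow, since $\gamma\le1/\kappa$ for (A) and $\gamma\le2/\sqrt\kappa$ for (D).

For the upper bounds, divide the period into $m$ equal intervals. Put $h=\pi/m$. On an interval with centre $t_c$ we have $\|S(t)-S(t_c)\|\le h$.

For (A), repeat (4.1) with $J=Q(t_c)$ and $\beta=\kappa h$. This gives
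$$k^*\le2\big\lceil(2\pi\kappa/m+3)\log(1/\theta)\big\rceil.$$

For (D), let $P=I-\alpha\Delta t\,D(S(t_c)^2+h^2I)D$. We have
$$S(t)^2\preceq2(S(t_c)^2+h^2I),\qquad S(t_c)^2+h^2I\preceq2S(t)^2+3h^2I.$$
Together with $A(t)\succeq I$, these imply
$$(2+3\kappa h^2)^{-1}P\preceq A(t)\preceq2P.$$
Chebyshev iteration [6] with preconditioner $P$ and these spectral bounds is a static scheme. It reduces the $A(t)$-norm of the error by a factor at most $2\exp(-2k/\sqrt{4+6\kappa h^2})$. Since $I\preceq A(t)\preceq(1+\kappa)I$,
$$k^*\le\Big\lceil\tfrac12\sqrt{4+6\pi^2\kappa/m^2}\,\log\frac{2\sqrt{1+\kappa}}\theta\Big\rceil.$$
Both upper bounds have the stated order in the stated ranges. ∎

## 5. Dynamic stabilizations

Broyden updates and Krylov acceleration adapt to the residuals, so they are not of the form (2.1). We treat both at once.

A *dynamic strategy with $m$ base matrices and $q$ updates per step* consists of matrices $\Phi^1,\dots,\Phi^m$ and subspaces $\mathcal W^1,\dots,\mathcal W^m$ with $\sum_b\dim\mathcal W^b\le qn$. At each stage time and for each initial residual, there must be an index $b$ such that
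$$y_{[j+1]}-y_{[j]}\in\operatorname{span}\{\Phi^br_{[0]},\dots,\Phi^br_{[j]}\}+\mathcal W^b,\qquad 0\le j<k. \tag{5.1}$$
The coefficients may be chosen in any way. In particular, (5.1) can produce the $k$th iterate of preconditioned GMRES.

It also covers the Broyden strategies of [4]. Fix any run, and let $\mathcal W^b$ be spanned by the ranges of the rank-one updates added to $\Phi^b$ during that run. Now test any stage of the run with an arbitrary initial residual. A further update within that stage has range spanned by $\Phi r_{[j+1]}$, where $\Phi$ is the current matrix. So (5.1) holds by induction on $j$.

Our proof counts dimensions. Counts of this kind give upper bounds on Kolmogorov widths in [1]. We use the count in the opposite direction, together with the familiar fact that translates of a narrow pulse are poorly approximated by any small subspace [14].

**Theorem 5.** *Consider (A). Fix $m$ and $q$, and choose a dynamic strategy for each $N$. Let $\rho_{l\omega}=\|y_{[k]}-y\|/\|y_{[0]}-y\|$ at time $t_l$, when $r_{[0]}$ is a nonzero multiple of $\cos\omega x$. The average of $\rho_{l\omega}^2$ over $l$ and over the integers $\omega\in[N/2,3N/4]$ is at least*
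$$1-\frac{(2m+12\pi\alpha q)\,k^2}{\kappa}-o(1).$$
*If $q=0$ and all base matrices are circulant, as the EIN matrices are, the average is at least $1-4k/\kappa-o(1)$, whatever $m$ is.*

*Proof.* We first locate the computed increments. Since $r_{[j]}=r_{[0]}-A(t)(y_{[j]}-y_{[0]})$, induction in (5.1) gives
$$y_{[k]}-y_{[0]}\in\sum_{j<k}(\Phi^bA(t))^j\big(\operatorname{span}\{\Phi^br_{[0]}\}+\mathcal W^b\big).$$
The matrix $(\Phi^bA(t))^j$ has at most $2j+1$ Fourier coefficients in $t$, and $\sum_{j<k}(2j+1)=k^2$. Hence the increment lies in a complex space $\mathcal V_\omega+\mathcal W$ that is independent of $t$. Here $\mathcal W$ is also independent of $\omega$, and
$$\dim\mathcal V_\omega\le mk^2,\qquad\dim\mathcal W\le k^2qn.$$

Next we describe the exact increment $y-y_{[0]}=A(t)^{-1}r_{[0]}$. Put $\kappa_\omega=\kappa\omega/N$ and $\sinh\delta_\omega=1/\kappa_\omega$. Partial fractions give
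$$\frac1{1+i\kappa_\omega\sin s}=\sum_jg_je^{ijs},\qquad |g_j|=(1+\kappa_\omega^2)^{-1/2}e^{-|j|\delta_\omega}.$$
Consider
$$\operatorname{Re}\sum_{|j|\le\sqrt N}g_je^{ij(x-t)}e^{i\omega x}.$$
On the modes $\pm\omega+O(\sqrt N)$, the matrix $D/N$ differs from multiplication by $\pm i\omega/N$ by $O(N^{-1/2})$. So $A(t)$ maps this function to $\cos\omega x+o(1)$, uniformly in $t$ and $\omega$. Since $\|A(t)^{-1}\|\le1$, the exact increment normalized to unit length is, up to sign,
$$v_\omega(t)=\sum_{|j|\le\sqrt N}\sqrt{w_{\omega j}}\,e^{-ijt}b_{\omega j}+o(1),\qquad
w_{\omega j}=\tanh(\delta_\omega)\,e^{-2|j|\delta_\omega}.$$
Here $b_{\omega j}$ is a unit vector in the span of $e^{i(j+\omega)x}$ and $e^{i(j-\omega)x}$. For large $N$, these vectors are orthonormal in $j$ for fixed $\omega$, and orthonormal in $\omega$ for fixed $j$.

Since $\tanh\delta_\omega=(1+\kappa_\omega^2)^{-1/2}$ and $\kappa/2\le\kappa_\omega\le3\kappa/4$, the weights satisfy
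$$w_{\omega j}\le\frac2\kappa,\qquad
\sum_j\max_\omega w_{\omega j}\le\Big(\frac{1+9\kappa^2/16}{1+\kappa^2/4}\Big)^{1/2}\le\frac32. \tag{5.2}$$

Let $\Pi_\omega$ be the orthogonal projection onto $\mathcal V_\omega+\mathcal W$. Then $\rho_{l\omega}^2\ge1-\|\Pi_\omega v_\omega(t_l)\|^2$. The sum approximating $v_\omega$ has a $t$-derivative bounded independently of $N$ and $\omega$. Parseval's identity therefore gives
$$\frac1n\sum_l\|\Pi_\omega v_\omega(t_l)\|^2=\sum_jw_{\omega j}\|\Pi_\omega b_{\omega j}\|^2+o(1). \tag{5.3}$$

Split $\Pi_\omega$ into the projection onto $\mathcal W$ and an orthogonal projection of rank at most $mk^2$. By orthonormality in $j$ and (5.2), the latter contributes at most $2mk^2/\kappa$ to (5.3).

For the former, average over the $N/4+O(1)$ values of $\omega$. By orthonormality in $\omega$ and (5.2), its contribution is at most
$$(6+o(1))\frac{\dim\mathcal W}N\le\frac{12\pi\alpha qk^2}\kappa+o(1),$$
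because $n/N\to2\pi\alpha/\kappa$. This proves the first bound.

In the circulant case, each product with $A(t)$ shifts frequencies by at most one. This is the support argument familiar from oracle bounds [12]. We may take $\mathcal V_\omega$ to be spanned by the modes $j\pm\omega$ with $|j|<k$. Then (5.3) is at most $(2k-1)\cdot2/\kappa+o(1)$. ∎

Halving every stage error on fine grids thus requires
$$(2m+12\pi\alpha q)\,k^2\ge\tfrac34\kappa.$$
In particular, a bounded number of corrections requires $m+q=\Omega(\kappa)$ for fixed $\alpha$. Theorem 4 attains this with $m\asymp\kappa$ and $q=0$.

## 6. Conclusions

A stabilization matrix that is computed once cannot in general remove the dependence of the corrections on stiffness. On the two model problems, the best static matrices are multiples of the identity. In the ranges of Theorem 4, the number of factorizations per period times the number of corrections per digit must be of order $\kappa$ for advection and $\sqrt\kappa$ for diffusion. These orders are attained. For bounded matrices, the advection bound holds up to a logarithm at any nondegenerate moving sonic point of an analytic flow.

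These bounds concern worst-case stage errors, which oscillate on the grid scale. They do not bound the final-time error from below, and smooth stage errors may be corrected faster. They also place no restriction on an inexpensive preconditioner that is rebuilt at every step.

Two gaps remain. We do not know whether the logarithm in Theorem 3 can be removed. Also, for one arbitrary matrix combined with Krylov acceleration, the number of corrections needed to halve the error on (A) lies between constant multiples of $\sqrt\kappa$ and $\kappa$, and we have not determined its order.
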